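# One Negative Edge Makes Fair Strategy Improvement Exponential for Longest Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Sandberg, and Vorobyov solve the longest-shortest paths problem by making attractive switches. Their examples of long improvement sequences are acyclic, and random switching solves them quickly. We ask how far from acyclic an instance must be to defeat the usual switching policies, and show that one edge suffices.

If all cycles are positive, the all switches, random multiple switch, and random single switch policies need polynomially many iterations in expectation. In contrast, we construct $n$-vertex instances, each with a prescribed initial strategy, consisting of an acyclic graph with positive weights and one further edge of negative weight. On these, the all switches policy makes $2^{\Omega(n)}$ iterations. With high probability, the random multiple and random single switch policies make $2^{\Omega(\sqrt n)}$ and $2^{\Omega(\sqrt{n/\log n})}$ iterations, respectively. For every $c$, one family forces $2^{\Omega(n/c)}$ iterations on all $c$-fair policies, meaning those that never pass over a switchable vertex $c$ times in a row. For all switches the bound is also $\Omega(W/\log W)$ with $n=O(\log W)$, where $W$ is the largest absolute weight. The known pseudopolynomial upper bound is therefore tight on these instances up to polylogarithmic factors.

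## 1 Introduction

In the *longest-shortest paths problem* (LSP) of Björklund, Sandberg, and Vorobyov [1], a controller keeps one outgoing edge at each controlled vertex of a weighted digraph. The aim is to maximize the distances to a sink. Strategy improvement solves the problem by repeatedly making *attractive switches*, that is, changes that look better under the current distances. A *policy* decides which of these switches to make.

Section 10 of [1] exhibits exponentially long sequences of attractive switches. The graphs there are acyclic, and the authors explain that random switching escapes through *absorbing facets*: some choices, once made, are never undone. They name three policies for which they know no hard instances: all switches, random multiple switch, and random single switch. This suggests a structural question. *How many cycles, or how many negative edges, does it take to defeat these policies?* With a single edge added to an acyclic graph, all feedback passes through one number, which can only increase. One might expect fast convergence to survive.

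All three policies are now known to be superpolynomial on unrestricted games. Friedmann [5] proved an exponential bound for all switches. Friedmann, Hansen, and Zwick [7] proved a $2^{\Omega(n^{1/4})}$ bound for random single switches; see [6] for the game versions and for random multiple switches. These constructions store each bit of a counter in cycles of its own, so they contain unboundedly many disjoint cycles.

The work closest to our question is that of Canavoi, Grädel, and Rabinovich [2], who study width parameters of Friedmann's graphs. Van Dijk, Loho, and Maat [4] add backward edges into two vertices of the example from [1]. Their bound concerns symmetric strategy improvement, where the opponent's strategy restricts the permitted switches. Zhong and Ye [10] give a recent lower bound for deterministic Markov decision processes. Mean payoff games themselves now have strongly polynomial algorithms based on other methods; see [3] and its references. Our subject is the behavior of local improvement.

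We prove the following bounds. Here $n$ is the number of vertices and $E$ is the edge set.

| Policy | All cycles positive, any initial strategy | Acyclic graph plus one negative edge, prescribed initial strategy |
|---|---|---|
| all switches | at most $\lvert E\rvert$ | $2^{\Omega(n)}$ |
| any $c$-fair policy | at most $c\lvert E\rvert$ | $2^{\Omega(n/c)}$ |
| random multiple switch | at most $2\lvert E\rvert$ expected | $2^{\Omega(\sqrt n)}$ with high probability |
| random single switch | at most $\lvert E\rvert^2$ expected | $2^{\Omega(\sqrt{n/\log n})}$ with high probability |

The upper bounds are a short extension of the absorbing facet argument. The lower bounds are the main contribution. They come from one two-parameter family with $O(n)$ edges and two choices at each controlled vertex. To our knowledge, they are the first superpolynomial bounds for these policies on LSP instances with a bounded number of negative edges or of feedback edges. Despite the restriction, the exponent for random single switches is larger than the one in [7].

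The construction also settles the dependence on the largest absolute weight $W$. Every run has $O(n^2W)$ iterations [1, Section 6]. We obtain $\Omega(W/\log W)$ iterations of all switches with only $O(\log W)$ vertices.

**Outline.** Section 2 defines the problem and the policies, and Section 3 proves the upper bounds. Section 4 explains the construction informally. Section 5 builds and analyzes its main component, and Section 6 assembles the instances. Section 7 derives the lower bounds. Section 8 treats two variants of the algorithm, including the standard initialization for mean payoff games.

## 2 Preliminaries

### 2.1 Longest Shortest Paths

An *instance* is a finite digraph $G=(V,E)$ with integer weights $w$, a unique sink $t$, and a set of *controlled* vertices not containing $t$. A *strategy* $\sigma$ selects a successor of each controlled vertex. Deleting the unselected edges that leave controlled vertices gives the graph $G_\sigma$. The strategy is *admissible* if all cycles of $G_\sigma$ have positive weight. In that case $\mathrm{val}_\sigma(v)$ is the distance from $v$ to $t$ in $G_\sigma$, possibly $+\infty$.

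A switch of a controlled vertex $v$ to a successor $u$ is *attractive* if
$$w(v,u)+\mathrm{val}_\sigma(u)>\mathrm{val}_\sigma(v).$$
An admissible strategy without attractive switches is *stable*.

**Theorem 2.1** ([1, Theorems 5.1 and 5.2]) *Let $\sigma$ be admissible.*

1. *Any combination of attractive switches gives an admissible strategy. No value decreases, and the value of every switched vertex increases.*
2. *If $\sigma$ is stable, then $\mathrm{val}_\sigma\ge \mathrm{val}_{\sigma'}$ for every admissible $\sigma'$.* □

A *reweighting* replaces $w(u,v)$ by $w(u,v)+\pi(v)-\pi(u)$, where $\pi(t)=0$. It preserves cycle weights and subtracts $\pi(v)$ from the value of $v$. Hence it preserves admissibility and attractiveness.

### 2.2 Switching Policies

A *step* makes a set of attractive switches, at most one per vertex. We allow empty steps in the analysis, but only nonempty steps count as *iterations*. A policy starts from an admissible strategy and continues until the strategy is stable.

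**All switches.** Every vertex that has an attractive switch makes one.

**Random multiple switch.** Every such vertex makes one with probability $1/2$, independently.

**Random single switch.** One attractive switch is chosen uniformly at random.

**Definition 2.2** *A step* serves *a controlled vertex if it switches that vertex, or if the vertex has no attractive switch when the step begins. A policy is* $c$-fair *if any $c$ consecutive iterations together serve all controlled vertices.* □

All switches is $1$-fair. We place no limit on the memory or computing power of a $c$-fair policy.

Some fairness assumption is needed for a general lower bound. Fix a stable strategy $\sigma^*$, and let $\sigma$ be admissible but not stable. Theorem 2.1, applied to the subgraph that retains only the choices of $\sigma$ and $\sigma^*$, gives an attractive switch to a choice of $\sigma^*$. So there is always a run with at most $n$ iterations.

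## 3 Graphs with Only Positive Cycles

The next proof combines the absorbing facets of [1] with the order in which Dijkstra's algorithm treats vertices. Khachiyan, Gurvich, and Zhao [8] used that order to solve the problem directly for nonnegative weights.

**Theorem 3.1** *Suppose all cycles of $G$ are positive. From any strategy, a $c$-fair policy makes at most $c|E|$ iterations. The random multiple and random single switch policies make at most $2|E|$ and $|E|^2$ iterations in expectation, respectively.*

**Proof.** For small $\varepsilon>0$ the weights $w-\varepsilon$ have no negative cycle. After a reweighting we may therefore assume that all weights are positive, though perhaps not integral.

Let $\sigma^*$ be stable, with values $\mathrm{val}^*$, and let the current strategy $\sigma$ be unstable. Call a vertex $v$ *deficient* if $\mathrm{val}_\sigma(v)<\mathrm{val}^*(v)$. Choose a deficient $v$ of least current value, and let $(v,u)$ begin a shortest path from $v$ to $t$ in $G_\sigma$. The vertex $u$ has a smaller value, so it is not deficient. If $v$ were uncontrolled, we would have $\mathrm{val}^*(v)\le w(v,u)+\mathrm{val}^*(u)=\mathrm{val}_\sigma(v)$. Thus $v$ is controlled and $\sigma(v)=u$.

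The switch to $u'=\sigma^*(v)$ is attractive. If $u'$ is deficient, this follows from the choice of $v$ and from $w(v,u')>0$. Otherwise $w(v,u')+\mathrm{val}_\sigma(u')=\mathrm{val}^*(v)>\mathrm{val}_\sigma(v)$.

The value of $u$ never changes again. So the switch stays attractive until $v$ leaves $(v,u)$, and $v$ never returns to that edge. The wait is at most $c$ iterations for a $c$-fair policy. For the two random policies its expectation is at most $2$ and $|E|$, respectively. At most $|E|$ edges can be abandoned permanently. □

## 4 A High-Level Description of the Construction

Consider an acyclic graph with an input vertex of value $y$ and a sink of value $0$. Under a fixed strategy, each vertex computes a function $\min(y+a,b)$. Here $a$ and $b$ are its distances to the input and to the sink. We call $b$ the *cap*.

Our main component, the *limiter*, is an acyclic graph with $O(k)$ vertices whose input range is divided into $2^k$ cells. It has a strategy that outputs $y$ on the whole range. Local improvement, however, leads to a strategy that outputs $y$ only up to a cap near the end of the current cell.

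We take $T$ limiters with staggered cells. One edge feeds the minimum of their outputs, plus one, back to their common input. The resulting positive cycles push the input up to the lowest cap. The limiter that owns this cap then switches, and may briefly lose all nearby caps. The input is stopped by the next limiter. While the other limiters take their turns, a fair policy repairs the first one, which installs a cap one cell further on. This repeats exponentially many times.

A limiter has two parts. The first computes triangle waves of $k+1$ different periods by repeated folding. Folding is a familiar way to obtain exponentially many linear pieces; see, e.g., Telgarsky [9]. The second part uses the waves to select the nested dyadic intervals containing $y$. It gives a reward of $1$ for choosing the left half of an interval, and this reward makes the nearest cap the most attractive. Like Friedmann's deceleration lane [5], the limiter distracts the algorithm with small gains. It needs no cycles to store a counter.

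## 5 The Limiter

### 5.1 The Graph

Fix $k\ge1$ and an even integer $D\ge4$. Put $N=2^k$ and $\Delta_j=2^jD$. Besides its input vertex and the sink $t$, the limiter has vertices $S_{j,m}$ and $Q_{j,m}$ for $0\le j\le k$, and vertices $U_{j,m}$ and $M_{j,m}$ for $1\le j\le k$.

The index $m$ is an integer. In a vertex name it is read modulo $16$ for $Q$, and modulo $8$ for $S$, $U$, and $M$. We also write $U_{0,m}$ for $S_{0,m}$. The controlled vertices are the $S_{j,m}$ and the $M_{j,m}$.

| Vertex | Successors | Edge weights |
|---|---|---|
| $S_{j,m}$ | $Q_{j,m}$; $Q_{j,m+8}$ | $0$; $0$ |
| $Q_{j,m}$, $j<k$, $m$ even | $S_{j+1,m/2}$ | $0$ |
| $Q_{j,m}$, $j<k$, $m$ odd | $S_{j+1,(m-1)/2}$; $S_{j+1,(m+1)/2}$ | $\Delta_j/2$; $\Delta_j/2$ |
| $Q_{k,m}$, $-7\le m\le8$ | input; $t$ | $-m\Delta_k/2$; $m\Delta_k/2$ |
| $U_{j,m}$, $j\ge1$ | $S_{j,m}$; $M_{j,m}$ | $0$; $0$ |
| $M_{j,m}$ | $U_{j-1,2m-1}$ (*left*); $U_{j-1,2m}$ (*right*) | $1-\Delta_{j-1}/2$; $0$ |

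The graph is acyclic. It has $40k+25$ vertices other than $t$, of which $C=16k+8$ are controlled.

Fix a strategy, and give the input a real value $y$. We write $v(y)$ for the resulting value of a vertex $v$, and define the *output* by
$$O(y)=U_{k,1}(y)+\Delta_k/2 .$$
The *offer* of an edge $(v,u)$ is $w(v,u)+u(y)$. A controlled vertex *prefers* an edge if its offer is strictly larger than the other offer. While a vertex prefers an edge, it cannot leave that edge, and it takes that edge as soon as it is served.

### 5.2 Tuning the Waves

Define the tent function
$$\psi_z(y)=\min(y-z/2,\ z/2)=\tfrac12\bigl(y-|y-z|\bigr).$$
Consider pairs $(j,m)$ with $0\le j\le k$ and $m\in\mathbb Z$, where $m$ is now not reduced. The *position* of $(j,m)$ is $m\Delta_j$. For $j<k$, its *parents* are $(j+1,\lfloor m/2\rfloor)$ and $(j+1,\lceil m/2\rceil)$. Their positions are within $\Delta_j$ of $m\Delta_j$.

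**Definition 5.1** *A pair $(j,m)$ is* supported *if $j=k$ and $-7\le m\le8$, or if $j<k$ and its parents are tuned. It is* tuned *if it is supported and the strategy selects $Q_{j,m}$ at $S_{j,m}$.* □

**Lemma 5.2** *If $(j,m)$ is supported, then $Q_{j,m}(y)=\psi_{m\Delta_j}(y)$ for all $y$. If also $|y-m\Delta_j|<4\Delta_j$, then $S_{j,m}$ prefers the edge to $Q_{j,m}$.*

**Proof.** The first claim follows by downward induction on $j$ from the identity
$$\psi_z=\min(\psi_{z-\Delta},\psi_{z+\Delta})+\Delta/2\qquad(\Delta\ge0).$$

For the second claim, fix $y$. Put $\delta(v)=y-2v(y)$, and let $d_p(j,m)$ be the distance from $y/\Delta_j$ to the set $m+p\mathbb Z$. We show that, under every strategy and for every pair,
$$\delta(Q_{j,m})\ge\Delta_j\min(d_{16}(j,m),5),\qquad \delta(S_{j,m})\ge\Delta_j\,d_8(j,m).\tag{1}$$

For a fixed $j$, the inequalities for $Q$ imply those for $S$, because
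$$d_8(j,m)=\min(d_{16}(j,m),d_{16}(j,m+8))\le4 .$$
For $j=k$ they hold since $\delta(Q_{k,m})=|y-m\Delta_k|$ when $-7\le m\le 8$.

Let $j<k$, and assume (1) for $j+1$. Note that $\Delta_{j+1}d_8(j+1,m')=\Delta_jd_{16}(j,2m')$ for every $m'$. This gives the inequality for $Q_{j,m}$ when $m$ is even. For odd $m$ it gives
$$\delta(Q_{j,m})\ge\Delta_j\bigl(\max(d_{16}(j,m-1),d_{16}(j,m+1))-1\bigr).$$
If $d_{16}(j,m)\le7$, the maximum equals $d_{16}(j,m)+1$. Otherwise it exceeds $6$. This proves (1).

Now let $(j,m)$ be supported and $|y-m\Delta_j|<4\Delta_j$. Then $\delta(Q_{j,m})<4\Delta_j$ by the first claim. Since $d_{16}(j,m+8)>4$, inequality (1) gives $\delta(Q_{j,m+8})>4\Delta_j$. Hence $Q_{j,m}(y)>Q_{j,m+8}(y)$. □

### 5.3 Locking a Cell

For $1\le i\le N$, *cell $i$* is the open interval $((i-1)D+1,\ iD)$. A pair $(j,m)$ is *relevant* to this cell if $|y-m\Delta_j|<4\Delta_j$ for $y$ in the cell. The cell contains no multiple of $D$, so the condition does not depend on the choice of $y$.

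For each $j$, every residue class modulo $8$ contains exactly one relevant $m$, namely the one whose position is nearest to $y$. Parents of relevant pairs are relevant. Relevant pairs with $j=k$ satisfy $-3\le m\le4$, so they are supported.

Put $m_j=\lceil i/2^j\rceil$, so that $m_0=i$ and $m_k=1$. The cell lies in the interval $((m_j-1)\Delta_j,\ m_j\Delta_j)$. Call $M_{j,m_j}$ a *right turn* of the cell if $m_{j-1}=2m_j$, and a *left turn* if $m_{j-1}=2m_j-1$.

**Definition 5.3** *A strategy is* locked at $i$ *if all pairs relevant to cell $i$ are tuned, all right turns of the cell select right, and all its left turns select left.* □

By the preceding observations, such a strategy exists for every $i$.

**Lemma 5.4** *Let $y$ lie in cell $i$, and let all relevant pairs be tuned.*

1. *Every right turn prefers right.*
2. *If all right turns select right, then every left turn prefers left, and $O(y)=y$.*

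**Proof.** For every integer $m$, put
$$B_{j,m}=S_{j,m}(y)+m\Delta_j/2,\qquad A_{j,m}=U_{j,m}(y)+m\Delta_j/2 .$$
After adding $m\Delta_j/2$, the left and right offers at $M_{j,m}$ are $A_{j-1,2m-1}+1$ and $A_{j-1,2m}$. Thus $A_{0,m}=B_{0,m}$, and for $j\ge1$,
$$A_{j,m}=\begin{cases}\min(B_{j,m},\ A_{j-1,2m-1}+1)&\text{if $M_{j,m}$ selects left,}\\ \min(B_{j,m},\ A_{j-1,2m})&\text{if $M_{j,m}$ selects right.}\end{cases}\tag{2}$$

By Lemma 5.2, $S_{j,m}(y)$ is the value of the tent nearest to $y$ in the residue class of $m$. Hence $S_{j,m}(y)\ge\psi_{m\Delta_j}(y)$, which gives
$$B_{j,m}\ge\min(y,m\Delta_j),\quad\text{with equality if $(j,m)$ is relevant.}\tag{3}$$
Induction on $j$ in (2) now shows that, whatever the vertices $M$ select,
$$A_{j,m}\ge\min\bigl(y,\ (m-1)\Delta_j+D\bigr).\tag{4}$$

Consider $M_{j,m_j}$, and put $z=(2m_j-1)\Delta_{j-1}$. The pairs $(j,m_j)$, $(j-1,2m_j-1)$, and $(j-1,2m_j)$ are all relevant.

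**1. Right turns.** Here $z\le(i-1)D$, so $y>z+1$. By (2) and (3), the shifted left offer is at most $z+1$. By (4), the shifted right offer is at least $\min(y,z+D)>z+1$.

**2. Left turns.** We prove $A_{j,m_j}=y$ by induction on $j$. By (3), $B_{j,m_j}=y$ for all $j$, which includes the base case. At a right turn, the induction step follows from (2) and the assumption that the vertex selects right.

At a left turn we have $y<z$. The shifted left offer is $y+1$ by induction. The shifted right offer is at most $y$ by (2) and (3), and at least $y$ by (4). So the vertex prefers left, and either selection gives $A_{j,m_j}=y$. Finally, $O(y)=A_{k,1}=y$. □

**Corollary 5.5**

1. *If the strategy is locked at $i$ and the input lies in cell $i$, then it is still locked at $i$ after any step.*
2. *If the strategy is locked at $i$, then $O(y)=\min(y,b)$ for all real $y$, where $iD\le b\le iD+k$.*
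3. *If the input lies in cell $i$ and every controlled vertex selects an edge of maximal offer, then the strategy is locked at $i$.*

**Proof.** In the first case, Lemmas 5.2 and 5.4 show that every selection required by Definition 5.3 is preferred.

For the second claim, write $O(y)=\min(y+a,b)$. Since $O(y)=y$ throughout the cell, $a=0$ and $b\ge iD$. Recurrence (2) is valid for every input. Following the turns gives $O(y)\le A_{0,i}+k=\min(y,iD)+k$, so $b\le iD+k$.

For the third claim, Lemma 5.2 and downward induction on $j$ show that all relevant pairs are tuned. Then apply the two parts of Lemma 5.4 in order. □

## 6 The Instances and Their Speed Limit

### 6.1 Closing the Cycle

Let $T$ be a positive multiple of $8$. Put $h=2k+2$ and $D=hT$. The graph $G(k,T)$ consists of $T$ copies of the limiter, numbered $\ell=0,\dots,T-1$ and sharing the sink, together with two uncontrolled vertices $r$ and $s$. We add the following edges:

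- an edge of weight $-\ell h$ from the input of copy $\ell$ to $r$;
- an edge of weight $\Delta_k/2+\ell h$ from $s$ to the vertex $U_{k,1}$ of copy $\ell$;
- one edge $(r,s)$ of weight $1$.

The graph has $n=T(40k+25)+3$ vertices and $O(n)$ edges. It becomes acyclic when $(r,s)$ is deleted.

For an admissible strategy $\sigma$, put $x=\mathrm{val}_\sigma(r)$. This value is finite. Copy $\ell$ has input $x-\ell h$, and with $O_\ell$ denoting its output,
$$x=1+\min_\ell\bigl(\ell h+O_\ell(x-\ell h)\bigr).\tag{5}$$
Call $\lambda=\lfloor x/h\rfloor$ the *level* of the strategy.

A *gate* is an integer $g=iT+\ell$ with $1\le i\le N$ and $0\le\ell<T$. It is *locked* if copy $\ell$ is locked at $i$. In that case (5) and Corollary 5.5(2) give $x\le gh+k+1<(g+1)h$. Therefore
$$g\text{ is locked}\ \Longrightarrow\ \lambda\le g.\tag{6}$$
The definition of the cells gives
$$g-T<\lambda<g\ \Longrightarrow\ \text{the input of copy $\ell$ lies in cell $i$.}\tag{7}$$

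Suppose all copies are locked at the same $i$. By Corollary 5.5(2), the distance from $s$ to $r$ is $0$, so the lightest cycle has weight $1$ and the strategy is admissible. Every simple path from $s$ to $t$ has weight at least $iD$. Together with (6), this shows that the level is exactly $iT$.

An *initial strategy* is any strategy with all copies locked at $1$. It has level $T$, and it tunes every pair with $-3\le m\le4$. Taking $i=N$ instead and using Theorem 2.1, we see that *every stable strategy has level at least $NT$.*

**Proposition 6.1** *After an integral reweighting, $(r,s)$ is negative and all other edges of $G(k,T)$ are positive. The largest absolute weight then satisfies $W=\Omega(2^kT)$ and $W=O(2^kkT)$.*

**Proof.** Delete $(r,s)$, and let $\pi(v)$ be the distance from $v$ to $\{r,t\}$ under the weights $w-1$. In particular, $\pi(r)=\pi(t)=0$. Reweighting by $\pi$ gives every edge except $(r,s)$ a weight of at least $1$. There is a cycle of weight $1$ with more than two edges, so $(r,s)$ becomes negative.

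A simple path has $O(k)$ edges, and only a bounded number of them for each $j$. Hence $|\pi|=O(\Delta_k)$, which gives the upper bound on $W$. Some path from $r$ to $t$ has weight at least $ND$, which gives the lower bound. □

Reweighting does not affect runs, so we keep the original weights in the analysis.

### 6.2 Service Implies Locking

Consider a sequence of steps from an initial strategy, divided into consecutive *slots* $1,2,\dots$. *Moment $q$* is the end of slot $q$, and moment $0$ is the start. Let $\lambda_q$ be the level at moment $q$. The level never decreases.

**Definition 6.2** *A copy is* ready at $q\ge1$ *if both conditions below hold.*

1. *Slot $q$ consists of three consecutive parts, each of which serves all controlled vertices of the copy.*
2. *For every $j\le k$ with $2^{j+1}\le q$, each vertex $S_{j,m}$ of the copy is served between moments $q-2^{j+1}$ and $q-2^j$.* □

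The next lemma shows that a ready copy is repaired, whether or not it was ready at earlier moments.

**Lemma 6.3** *Suppose the level rises by at most $T/4$ in each of the slots $1,\dots,q$. Let $g$ be a gate with $\lambda_q<g\le\lambda_q+T/4$ whose copy is ready at $q$. Then $g$ is locked at moment $q$.*

**Proof.** Write $g=iT+\ell$, and work in copy $\ell$. During slot $q$ the level lies between $g-T/2$ and $g-1$. By (7), the input stays in cell $i$ throughout this slot. Let $y^*$ be the input at moment $q$, so that $0<y^*<\Delta_k$.

Call a pair $(j,m)$ *near* if $|y^*-m\Delta_j|\le3\Delta_j$. Every near pair is relevant. The parents of every relevant pair are near, since $5\Delta_j<3\Delta_{j+1}$. For $-1\le j\le k$, put $p_j=\max(0,q-2^{j+1})$.

**1. Near pairs are tuned in advance.** We claim that each near pair $(j,m)$ is tuned at all times from moment $p_{j-1}$ to moment $q$. We use downward induction on $j$.

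From moment $p_j$ to moment $q$ the pair is supported. For $j=k$ this follows from $0<y^*<\Delta_k$, and for $j<k$ from the induction hypothesis. During the same period, the input $y$ satisfies
$$0\le y^*-y<(2^{j+1}T/4+1)h=\Delta_j/2+h\le\Delta_j.\tag{8}$$
So $|y-m\Delta_j|<4\Delta_j$. By Lemma 5.2, $S_{j,m}$ prefers $Q_{j,m}$ throughout the period.

If $2^{j+1}\le q$, the vertex is served between moments $p_j$ and $p_{j-1}$, and the claim follows.

Otherwise $p_j=0$. The input at moment $0$ is less than $D+h$, and $h\le D/8$. Thus (8) gives $y^*<2\Delta_j$, and consequently $-3<m<5$. The pair is therefore tuned initially, and it stays tuned.

**2. The last slot completes the lock.** By the claim, all relevant pairs are supported throughout slot $q$. By Lemma 5.2, they are tuned from the end of its first part onward. By Lemma 5.4(1), all right turns select right from the end of its second part onward. By Lemma 5.4(2), all left turns select left at the end of its third part. □

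### 6.3 Locking Implies Slow Progress

Call a step *critical* if it switches a vertex of copy $\lambda\bmod T$, where $\lambda$ is the level at the beginning of the step.

**Theorem 6.4** *Start from an initial strategy of $G(k,T)$. Suppose that, for each $q=1,\dots,N$,*

1. *at most $T/8$ copies fail to be ready at $q$, and*
2. *slot $q$ contains fewer than $T/8$ critical steps.*

*Then the strategy at moment $N$ is not stable.*

**Proof.** We show by induction that the level rises by at most $T/4$ in each of the first $N$ slots. Suppose this holds through slot $q$, where $0\le q<N$.

The integers $\lambda_q+1,\dots,\lambda_q+T/4$ lie between $T$ and $T+NT/4$. They are thus gates, and they belong to distinct copies. At least $T/8$ of them are locked at moment $q$. For $q=0$ this follows from the definition of an initial strategy, and for $q\ge1$ from Lemma 6.3.

Suppose $\lambda_{q+1}>\lambda_q+T/4$. By (6), each of these locked gates is unlocked during slot $q+1$. Consider the first step of the slot that unlocks such a gate $g$, and let $\lambda$ be the level before that step. We have $g-T<\lambda\le g$. If $\lambda<g$, then (7) and Corollary 5.5(1) would keep the gate locked. So $\lambda=g$, and the step is critical.

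Different gates give different steps, because these steps begin at different levels. The slot thus contains at least $T/8$ critical steps, a contradiction.

It follows that $\lambda_N\le T+NT/4<NT$, so the strategy is not stable. □

## 7 Complexity of the Switching Policies

In this section $W$ refers to the weights of Proposition 6.1. Every instance is therefore an acyclic graph with positive weights, plus one negative edge.

### 7.1 Fair Policies

**Theorem 7.1** *Let $c,k\ge1$. From an initial strategy of $G(k,32c)$, every $c$-fair policy makes more than $3c\,2^k$ iterations. This number is $2^{\Omega(n/c)}$ and $\Omega(W/\log W)$, and the instance has $n=O(c\log W)$ vertices.*

**Proof.** Extend the run by empty steps after it terminates, and divide it into slots of $3c$ steps. By fairness, all copies are ready at every $q$. Each slot has at most $3c<T/8$ critical steps. By Theorem 6.4, the strategy is not stable after $3cN$ steps. The asymptotic bounds follow from $n=\Theta(ck)$ and Proposition 6.1. □

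For all switches we take $c=1$. The upper bound $O(n^2W)$ of [1] is then $O(W\log^2W)$, against our lower bound $\Omega(W/\log W)$.

### 7.2 Random Policies

**Theorem 7.2** *Let $k$ be sufficiently large, $C=16k+8$, and $\tau=\lceil\log_2(256C)\rceil$. Starting from an initial strategy, each of the following makes at least $2^{k-2}$ iterations with probability at least $1-3\cdot2^{-k}$:*

1. *the random multiple switch policy on $G(k,16k)$, where $k=\Theta(\sqrt n)$;*
2. *the random single switch policy on $G(k,144\tau C)$, where $k=\Theta(\sqrt{n/\log n})$.*

**Proof.** We describe both policies by *polling*. A polled vertex makes its attractive switch if it has one, so it is always served.

For the first policy, each unit of time is one step, in which every controlled vertex is polled independently with probability $1/2$. For the second, each controlled vertex is polled according to an independent Poisson process of rate $1$. A vertex has at most one attractive switch, so the next switch made is uniform among the attractive ones.

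In both cases a slot lasts $3\tau$ time units. Note that $T/8\ge2k$.

**1. Most copies are ready.** A given vertex goes unpolled for $\tau$ time units with probability at most $2^{-\tau}$. For a copy to be ready at $q$, it suffices that at most $4C$ requirements hold. Each asks for a poll of one vertex in one interval of length at least $\tau$. Some requirement fails with probability at most $4C2^{-\tau}\le1/64$, independently for different copies. Hence condition 1 of Theorem 6.4 fails at a given $q$ with probability at most
$$\binom{T}{T/8}64^{-T/8}\le(e/8)^{T/8}\le2^{-2k}.$$

**2. There are few critical steps.** For the first policy, a slot has only $3\tau<2k=T/8$ steps.

For the second, all polls together form a Poisson process of rate $TC$. Given the past, each poll falls in copy $\lambda\bmod T$ with probability exactly $1/T$. The number of such polls in a slot is therefore Poisson with mean $\mu=3\tau C$. It bounds the number of critical steps. Since $T/8=6\mu$, it reaches $T/8$ with probability at most $(e/6)^{T/8}\le2^{-2k}$.

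By a union bound over the $N$ slots and Theorem 6.4, the strategy at moment $N$ is unstable with probability at least $1-2\cdot2^{-k}$.

**3. Many slots contain an iteration.** Suppose a slot begins with an unstable strategy, and fix a vertex with an attractive switch. If this vertex is polled during the slot, then some switch is made in the slot. Given the past, this has probability at least $1/2$.

So the number of slots among the first $N$ that contain an iteration or begin with a stable strategy dominates a binomial variable with parameters $N$ and $1/2$. By Hoeffding's inequality, it is below $N/4$ with probability at most $e^{-N/8}\le2^{-k}$. If the strategy at moment $N$ is unstable, none of these slots begins with a stable strategy. The theorem follows. □

## 8 Variants of the Algorithm

### 8.1 Solving the Acyclic Part Exactly

One could try to speed up the algorithm by dynamic programming. In each *phase*, freeze the value of $r$ and select edges of maximal offer in reverse topological order throughout the remaining acyclic graph. Then evaluate the new strategy in the whole graph.

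**Proposition 8.1** *From an initial strategy of $G(k,8)$, this algorithm needs at least $8(2^k-1)$ phases, however ties are broken.*

**Proof.** Suppose the level satisfies $T\le\lambda<NT$. Each copy then has an input $y<ND$. A strategy locked at $N$ gives output $y$, so the new strategy gives output $\min(y+a,b)\ge y$. Hence $a\ge0$ and $b\ge y$ in every copy. The new strategy is therefore admissible, and $x$ increases.

By (7) and Corollary 5.5(3), the new strategy locks gate $\lambda+1$. By (6), its level is at most $\lambda+1$. The level must rise from $T$ to at least $NT$, and $T=8$. □

### 8.2 Mean Payoff Games Started from Retreats

To solve a mean payoff game, the algorithm of [1] treats the vertices of Max as controlled. It adds a *retreat* edge of weight $0$ from each of them to a new sink, and starts with the strategy that retreats everywhere. The bound for fair policies also holds with this initialization.

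**Theorem 8.2** *For all $c,k\ge1$, there is a mean payoff game with $O(ck)$ vertices and edges, and exactly one negative edge, on which every $c$-fair policy started from the retreats makes more than $3c\,2^k$ iterations. The only cycle avoiding the negative edge is a self-loop of weight $0$.*

**Proof.** Take $G(k,32c)$ with the weights of Proposition 6.1. Give $t$ a self-loop of weight $0$, and add an edge $(r,t)$ of weight $D-1$. Replace $(r,s)$ by a path
$$r\to v_L\to\dots\to v_1\to s,\qquad L=c(4k+3).$$
The first edge of this path keeps the negative weight, and the others have weight $0$. Max owns $r$, $t$, all $v_i$, and the controlled vertices of the limiters.

All values are nonnegative initially, and remain so. Thus no retreat is ever attractive. The vertex $t$ keeps its retreat and its value $0$. The vertex $v_i$ cannot switch before $v_{i-1}$ has done so. Hence $(r,v_L)$ is not attractive during the first $L$ iterations.

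Within $c$ iterations, $r$ switches to $t$ and gets the value $D-1$. Once the successors of a limiter vertex have constant values, that vertex switches at most twice, and it settles within $2c$ iterations. A path inside a limiter contains at most $2k+1$ controlled vertices. So after $L$ iterations no limiter vertex has an attractive switch. None of them retreats, because its other edges have positive weight.

In the original weights, the inputs $D-1-\ell h$ all lie in cell $1$. By Corollary 5.5(3), all copies are locked at $1$. They remain so until $r$ switches again.

Once all $v_i$ have left their retreats, the edge $(r,v_L)$ offers $D$, so $r$ eventually switches to it. After that, $(r,t)$ is never attractive. The rest of the run is a $c$-fair run on $G(k,32c)$ from an initial strategy, and Theorem 7.1 applies. □

## 9 Conclusions

The three switching policies singled out in [1] converge in expected polynomial time when all cycles are positive. One negative edge added to an acyclic graph with positive weights makes each of them superpolynomial from a suitable initial strategy. For all switches, and for $c$-fair policies with fixed $c$, the number of iterations is exponential in the size of the graph and nearly linear in the largest weight. The subexponential algorithm of [1] can postpone a switch for a whole recursive call, and our bounds do not cover it.

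We have not proved that the exponents for the random policies are tight. Our instances use at least order $k$ limiters of size $\Theta(k)$, so that a failure of many limiters at once is exponentially unlikely. It remains open whether this redundancy is necessary. In particular, do the random policies finish in $2^{\tilde O(\sqrt n)}$ expected iterations on every instance that is acyclic apart from one edge?
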